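# The Gain from Joint Processing in On-Line Learning Under a Product Hypotheses Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider on-line learning with log-loss when $K\ge2$ feature values split the labels into sub-sequences, each with its own unknown source. Shayovitz and Feder showed that the minimax redundancy is a sum of capacities and is attained by processing the sub-sequences separately. Their learner, however, depends on how often each feature will occur. We determine how much of their result survives when one learner must serve all feature sequences. Let $B$ bound the sum of capacities, let $K$ be at most a small constant times $B$, and take the worst case over horizons, finite label alphabets and families of sources. For memoryless sources, the largest gain from joint processing has exact order $K\ln(1+B/K^2)+\ln B$, and its maximum over all $K$ has order $\sqrt B$. For sources with memory, the largest gain is $(K-1)\ln(B/K)+O(K)$, which can be a constant fraction of the redundancy. The largest excess of the minimax redundancy over the capacity is also $(K-1)\ln(B/K)+O(K)$, already for memoryless sources.**

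## I. Introduction

A universal predictor assigns probabilities to the symbols of a source which is known only to belong to a given family. Under log-loss, its expected excess loss over the predictor that knows the source is called the *redundancy* [1]. The Redundancy Capacity theorem [2], [3], [4] identifies the smallest worst-case redundancy with the capacity of the channel from the parameter to the data.

In on-line learning, each label is preceded by a feature. Shayovitz and Feder [5] considered the hypotheses class in which the features split the labels into $K$ independent sub-sequences, each governed by its own parameter. Special cases appeared earlier in [6] and [7]. The theorem of [5] has two conclusions. The first is that the minimax redundancy is the sum of the $K$ capacities. The second, which is the focus of that work, is that a minimax learner never needs the labels of one sub-sequence in order to predict another.

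The minimax problem in [5] is solved for each feature sequence in turn. The optimal prior for a sub-sequence is the one that achieves capacity at its final length, and this length is determined by future features. A learner that receives the features one at a time does not have this information. *How far can the two conclusions be extended to such a learner?*

Unknown lengths have been studied for a single sequence. Exponential families with a horizon-independent minimax regret strategy are characterized in [8], and [9] shows that no such strategy is asymptotically minimax for the multinomial family. Randomizing over the horizon is studied in [10]. For learning with features, bounds based on the Redundancy Capacity theorem are given in [11], and sequential and fixed-design regrets are compared in [12]. Exact variational formulas are known for individual sequences [13], and for i.i.d. features of known distribution that are independent of the parameter [14]. To our knowledge, the only previous comparison between the best separate learner and the best joint learner for a general family is the zero gap of [5], which requires the lengths.

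In this paper we answer the question with matching upper and lower bounds. The two conclusions behave differently. The equality with capacity can fail by a constant factor, even for memoryless sources. Separate processing can also lose a constant factor, but only if the sources have memory. For memoryless sources it loses at most the order of the square root of the capacity, and this order is attained.

The mechanism can be seen in the horse race example of [5], where the feature is the weather. Suppose that the first sunny races reveal a source which takes many races to learn. The season has a fixed length, so the learner cannot be charged in full both for this source and for a slowly learned rainy source. On rainy days it should therefore guard mainly against sources which inflict their loss quickly. The sunny labels are useful although they place no restriction on the rainy parameter.

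## II. Problem Definition and Main Results

The features are $x_t\in\{1,\dots,K\}$ with $K\ge2$, the labels $y_t$ belong to a finite alphabet, and the horizon is $n$. Information is measured in nats. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute.

### A. Hypotheses Class Definition

Let $\{p^\theta:\theta\in\Theta\}$ be a family of sources. As in [5], the hypotheses are

$$p^{\underline\theta}(y^t|x^t)=\prod_{j=1}^K p^{\theta_j}\big(\underline y_j^t\big),\qquad \underline\theta\in\Theta^K, \tag{1}$$

where $\underline y_j^t$ consists of the labels up to time $t$ whose feature is $j$. The family is *memoryless* if every $p^\theta$ is i.i.d. We write $n_j$ for the number of occurrences of $j$ in $x^n$.

For a distribution $Q$ on label sequences of length $n$ and for $0\le m\le n$, let

$$r_Q(\theta,m)=D\big(p^\theta(y^m)\,\|\,Q(y^m)\big).$$

This is nondecreasing in $m$. The Redundancy Capacity theorem states that

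$$c(m):=\sup_{\pi(\theta)} I(\theta;Y^m)=\min_Q\sup_\theta r_Q(\theta,m). \tag{2}$$

We denote a minimizer by $Q_m^*$.

### B. Minimax Redundancy Definition

An on-line learner $q$ is a sequence of conditional distributions $q_t(y_t|y^{t-1},x^t)$. It may depend on the family and on $n$. Its redundancy is

$$R(q,\underline\theta,x^n)=E_{\underline\theta}\ln\frac{p^{\underline\theta}(Y^n|x^n)}{\prod_t q_t(Y_t|Y^{t-1},x^t)}.$$

By [5], $\min_q\sup_{\underline\theta}R(q,\underline\theta,x^n)=\sum_jc(n_j)$ for each fixed $x^n$. We compare the worst case of this value with the minimax redundancy of a single learner:

$$C=\max_{n_1+\dots+n_K=n}\sum_{j=1}^Kc(n_j),\qquad R_{joint}=\min_q\sup_{\underline\theta,x^n}R(q,\underline\theta,x^n). \tag{3}$$

As in [5], the parameters may be chosen together with the features, and the features do not react to the labels.

A learner is *separate* if $q_t$ depends on $y^{t-1}$ only through the labels whose feature is $x_t$. It may still use all of $x^t$. A *product* learner is a separate learner of the form $\prod_jQ(\underline y_j^n)$, with one distribution $Q$. Restricting the minimum in (3) to these two kinds of learners defines $R_{sep}$ and $R_{prod}$. Thus

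$$C\le R_{joint}\le R_{sep}\le R_{prod}.$$

The *gain from joint processing* is $R_{sep}-R_{joint}$. Let $G(K,B)$ be its supremum over all horizons, finite alphabets and families with $C\le B$. Let $G_{iid}(K,B)$ be the same supremum over memoryless families.

### C. Main Results

In the following theorems, $b$ is a sufficiently large absolute constant.

**Theorem 1: Gain from Joint Processing for Memoryless Sources.**

1) For $2\le K\le B/b$,
$$G_{iid}(K,B)\asymp K\ln\Big(1+\frac B{K^2}\Big)+\ln B. \tag{4}$$
The upper bound holds for all $K\ge2$ and $B\ge2$.

2) For all sufficiently large $B$, $\ \sup_{K\ge2}G_{iid}(K,B)\asymp\sqrt B$.

3) For fixed $K\ge2$ and $B\to\infty$, $\ G_{iid}(K,B)=(K-1+o(1))\ln B$.

**Theorem 2: Gain from Joint Processing for Sources with Memory.** For $2\le K\le B/b$,

$$G(K,B)=(K-1)\ln\frac BK+O(K).$$

The lower bound is attained by deterministic, nonstationary binary sources.

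**Theorem 3: Redundancy in Excess of Capacity.** For $2\le K\le B/b$, the supremum of $R_{joint}-C$ over all horizons, finite alphabets and families with $C\le B$ is

$$(K-1)\ln\frac BK+O(K).$$

The same holds for the supremum over memoryless families.

### D. Observations

Taking $K=\lfloor B/b\rfloor$ in Theorem 3 gives memoryless families with $R_{joint}\ge(1+\epsilon_0)C$, for an absolute $\epsilon_0>0$ and arbitrarily large $C$. Nevertheless, Theorem 1 shows that $R_{sep}/R_{joint}\to1$ as $C\to\infty$, uniformly over memoryless families, $K$ and $n$. Separate processing therefore remains optimal to first order even when capacity is not the first-order answer. In particular, Theorem 1 cannot be proved by comparing a product learner with $C$, which is the method of [5]. Theorem 2 shows that this first-order optimality does not extend to arbitrary sources.

Our upper bounds on the gain are proved for product learners, while our lower bounds hold for all separate learners. Hence the gain comes from the *labels* of the other sub-sequences, and watching their features cannot replace it.

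The memoryless examples have horizon $O(B)$ and alphabet size $e^{O(B/K)}$. The binary example has a horizon exponential in $B/K$. We do not claim that (4) is tight for memoryless sources over a fixed alphabet.

## III. Proofs of the Main Results

We first construct the examples, and then prove the upper bounds. Throughout, $H(\cdot)$ denotes entropy, $x_+=\max(x,0)$ and $x_-=(-x)_+$.

### A. Lower Bounds for Memoryless Sources

The following lemma reduces the construction of memoryless families to a counting problem. Let $T$ be a finite set of *types*. Each type $\tau$ has an integer *length* $a_\tau\ge1$ and a real *value* $v_\tau$. Put $a=\max a_\tau$, $v=\max|v_\tau|$ and

$$Z=\sum_{\underline\tau\in T^K}\exp\Big(\sum_jv_{\tau_j}-2\Big|\sum_ja_{\tau_j}-n\Big|\Big). \tag{5}$$

**Lemma 1.** For $n\ge K$ and $0<\eta\le1$, there are a memoryless family and a number $\Phi=O\big(n+K(a+v+\ln(1/\eta))\big)$ such that

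$$R_{joint}\le\Phi+K\eta+\ln Z, \tag{6}$$

$$C\le\Phi+K\eta+K\max_m\ln\sum_\tau e^{v_\tau-2|m-a_\tau|}. \tag{7}$$

Moreover, every random $\underline\tau\in T^K$ with $\sum_ja_{\tau_j}=n$ satisfies

$$R_{sep}\ge\Phi+\sum_jEv_{\tau_j}+\sum_jH(\tau_j), \tag{8}$$

$$R_{joint}\ge\Phi+\sum_jEv_{\tau_j}+H(\underline\tau). \tag{9}$$

If $T$ consists of two types of lengths $1$ and $2$ and value $0$, these bounds hold with $\Phi=O(n)$ and without the terms $K\eta$.

*Proof.* Let $\mathbb F$ be the field with 256 elements and $\sigma=\ln256$. A source of type $\tau$ is specified by a tag $g\in\{1,\dots,M_\tau\}$ and a vector $f\in\mathbb F^{a_\tau}$. The integers $M_\tau$ are chosen below. Each label is

$$(\tau,\ g,\ u,\ \langle u,f\rangle),$$

where $u$ is a fresh uniform vector in $\mathbb F^{a_\tau}$.

Let $\rho_\tau(m)$ be the expected rank of $m$ such vectors, and put $I_\tau(m)=\ln M_\tau+\sigma\rho_\tau(m)$. For $m\ge1$, this is the mutual information between a uniform $(g,f)$ and $m$ labels. The uniform mixture $Q_\tau$ of the sources of type $\tau$ has redundancy at most $I_\tau(m)$ against each of them, for all $m\ge0$.

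The $t$-th vector lies in the span of its predecessors with probability at most $256^{t-1-a_\tau}$. Hence $\rho_\tau(a_\tau)\ge a_\tau-1/255$. Since $\rho_\tau(m)\le\min(m,a_\tau)$,

$$I_\tau(m)-I_\tau(a_\tau)\le\sigma\min(m-a_\tau,0)+\sigma/255 .$$

We have $\sigma>5.54$ and $\sigma/255<0.03$. So for every $\gamma\in[2.5,3.5]$ and every integer $m\ge0$,

$$I_\tau(m)\le I_\tau(a_\tau)+\gamma(m-a_\tau)-2|m-a_\tau|. \tag{10}$$

Take $\gamma=3$, $A_0=3a+v+\ln(1/\eta)$ and

$$M_\tau=\big\lceil\exp\big(A_0+3a_\tau+v_\tau-\sigma\rho_\tau(a_\tau)\big)\big\rceil .$$

The exponent is at least $\ln(1/\eta)$, so

$$0\le I_\tau(a_\tau)-(A_0+\gamma a_\tau+v_\tau)\le\eta. \tag{11}$$

In the two-type case, use these $M_\tau$ with $\eta=1/2$, and then redefine $\gamma=I_2(2)-I_1(1)\in[2.5,3.5]$ and $A_0=I_1(1)-\gamma$. The middle expression in (11) is then zero. In both cases set $\Phi=KA_0+\gamma n$.

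To prove (6), mix the learners $\prod_jQ_{\tau_j}$ with weights proportional to the terms of (5). The weights do not depend on $x^n$, so the mixture is an on-line learner. When the true types are $\underline\tau$, its redundancy is at most

$$\ln Z-\sum_jv_{\tau_j}+2\Big|\sum_ja_{\tau_j}-n\Big|+\sum_jI_{\tau_j}(n_j).$$

Now apply (10), (11) and the triangle inequality. To prove (7), bound each $c(n_j)$ in the same way, mixing the $Q_\tau$ with weights proportional to $e^{v_\tau-2|n_j-a_\tau|}$.

For the lower bounds, draw $\underline\tau$ and then independent uniform tags and vectors. Present the features $1,2,\dots,K$ first. Then present the remaining ones in increasing order, so that $n_j=a_{\tau_j}$.

In round $j\le K$, a separate learner uses a fixed distribution. Its average redundancy in that round is therefore at least $I(\theta_j;Y_j)=H(\tau_j)+EI_{\tau_j}(1)$. An arbitrary learner pays at least $I(\underline\theta;Y^K)=H(\underline\tau)+\sum_jEI_{\tau_j}(1)$ in these $K$ rounds together.

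The first $K$ labels determine $x^n$. In the remaining rounds every learner thus pays at least

$$I(\underline\theta;Y^n|Y^K)=\sum_jE\big[I_{\tau_j}(a_{\tau_j})-I_{\tau_j}(1)\big].$$

Adding the two parts and using (11) gives (8) and (9). ∎

We apply the lemma to three choices of types. Unless stated otherwise, $\eta=1/K$. In each case the bound on $C$ follows from $C\le R_{joint}$ and (6).

**Construction 1.** Take two types of lengths 1 and 2 and value 0. Let $k=\lfloor K/2\rfloor$ and $n=K+k$. Then

$$Z=\sum_i\binom Ki e^{-2|i-k|}=O(2^K/\sqrt K).$$

A uniform tuple with exactly $k$ entries of length 2 has $\sum_jH(\tau_j)\ge K\ln2-O(1)$. The last assertion of Lemma 1 gives

$$R_{sep}-R_{joint}\ge\tfrac12\ln K-O(1),\qquad C=O(K). \tag{12}$$

**Construction 2.** Let $s$ be an integer with $1\le s\le K/8$, and put $p=s/(2K)$ and $n=2K$. There are three types:

- a neutral type, of length 2 and value 0;
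- a short type, of length 1 and value $\ln p$;
- a long type, of length $2+s$ and value $-\ln K$.

A tuple with $i$ short and $k$ long entries has $\sum_ja_{\tau_j}-n=ks-i$. The tuples with $k=0$ contribute $(1+pe^{-2})^K\le(e/2)^s$ to $Z$. Since $e^{-2|i-ks|}\le2^{i-ks}$, the others contribute at most

$$(1+2p)^K\sum_{k\ge1}\frac{2^{-ks}}{k!}\le2(e/2)^s.$$

Thus $\ln Z\le0.31s+2$.

In (8), let all entries be neutral with probability $1/2$. Otherwise, place one long entry and $s$ short entries at uniformly random positions, and let the rest be neutral. Each entry is short with probability $p$ and long with probability $1/(2K)$. The contributions of these two types to $Ev_{\tau_j}+H(\tau_j)$ are therefore nonnegative.

Put $p'=(s+1)/(2K)\le1/8$. The neutral type contributes $-(1-p')\ln(1-p')\ge p'(1-p')$, which sums over $j$ to at least $7s/16$. Hence

$$R_{sep}-R_{joint}\ge s/8-3,\qquad C=O\big(K(s+\ln K)\big). \tag{13}$$

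**Construction 3.** Let $2\le h\le P$ be integers, and let $s_i,w_i\in\{0,\dots,P\}$ for $1\le i\le h$. Put $U=10KP$ and $n=(K+1)U$. For each $i$ there are two types:

- a small type, of length $U+s_i$ and value $-w_i$;
- a large type, of length $2U-(K-1)s_i$ and value $(K-1)w_i$.

In (8), choose $i$ uniformly and use $K-1$ small entries and one large entry, all with index $i$. The lengths sum to $n$ and the values sum to zero, so $R_{sep}\ge\Phi+K\ln h$.

For a tuple with $k\ne1$ large entries, the exponent in (5) is at most

$$kKP-2\big(|k-1|U-(k+1)KP\big)\le-2KP.$$

There are at most $(2h)^K$ such tuples, so together they contribute at most 1 to $Z$. It remains to count the tuples with one large entry, of index $i$, and $K-1$ small entries, of indices $i_j$.

First take $s_i=hi$, $w_i=i^2$ and $P=h^2$. The exponent is

$$-\sum_j(i_j-i)^2-2i\sum_j(i_j-i)-2h\Big|\sum_j(i_j-i)\Big|\le-\sum_j(i_j-i)^2 .$$

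Since $\sum_{z\in\mathbb Z}e^{-z^2}<2$, we get $Z\le Kh2^{K-1}+1$. Therefore

$$R_{sep}-R_{joint}\ge(K-1)\ln h-O(K),\qquad C=O(K^2h^2). \tag{14}$$

For fixed $K$, Behrend's construction [15] gives a better choice. Consider the integers with $k$ digits in base $Kd$, all digits being less than $d$. Group them by the sum of the squares of their digits. Some group $\{t_1,\dots,t_h\}$ has $h\ge d^{k-2}/k$ members.

Adding $K-1$ members produces no carries, and their digit vectors lie on a sphere. By strict convexity, $\sum_jt_{i_j}=(K-1)t_i$ forces $i_j=i$ for all $j$.

Take $w_i=0$, $s_i=\lceil K\ln h\rceil t_i$ and $P=\lceil K\ln h\rceil(Kd)^k$. Among the tuples with one large entry, $Kh$ have weight 1 and all the others have weight at most $h^{-2K}$. Hence $Z\le Kh+K+1$. For fixed $K$ and $k\ge3$, as $d\to\infty$,

$$R_{sep}-R_{joint}\ge(K-1)(k-2-o(1))\ln d,\qquad C\le d^{\,k+o(1)}. \tag{15}$$

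**Lower bounds in Theorem 1.** Choose large constants $b_1$, $b_2$ and $b$, in this order.

Suppose first that $B\ge b_1K^2$. Use (14) with $h$ a small constant multiple of $\sqrt B/K$. The gain is $\Omega(K\ln(B/K^2))$, which also dominates $\ln B=\ln(B/K^2)+2\ln K$ up to a constant.

Suppose next that $bK\le B<b_1K^2$. Then $K>b/b_1$ is large and $\ln K\asymp\ln B$, so (12) gives a gain of $\Omega(\ln B)$. The first term of (4) is at most $B/K$, so we are done if $B/K\le b_2\ln B$. Otherwise take $s=\lfloor B/(b_2K)\rfloor$ in (13). Then $\lfloor\ln B\rfloor\le s\le K/8$ and $C=O(B/b_2)\le B$, and the gain is $\Omega(B/K)$.

This proves the lower bound in part 1. Taking $K=\lfloor\sqrt B\rfloor$ gives the lower bound in part 2. Taking $k$ arbitrarily large in (15) gives the lower bound in part 3.

**Lower bound in Theorem 3.** Apply Lemma 1 with $\eta=1$ and types of lengths $1,\dots,h$, all of value 0. Some $n\in[K,Kh]$ is the total length of at least $h^{K-1}/K$ tuples. The uniform distribution on these tuples gives, by (9),

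$$R_{joint}\ge\Phi+(K-1)\ln h-\ln K.$$

By (7), $C\le\Phi+2K=O(Kh)$. Choose $h$ to be a small constant multiple of $B/K$.

### B. Lower Bound for Sources with Memory

Let $h\ge4$, $A=2K2^h$, $U=4K^2h$ and $n=AU$. For each $1\le i\le h$ define two types, each with a length $a_\tau$ and a number of free bits $g_\tau$:

- a small type, with $a_\tau=2^i$ and $g_\tau=h+i$;
- a large type, with $a_\tau=A-(K-1)2^i$ and $g_\tau=3Kh-(K-1)(h+i)$.

A source of type $\tau$ is a deterministic binary sequence. It begins with a $2h$-bit name of $\tau$, has $g_\tau$ consecutive arbitrary bits ending at position $a_\tau U$, and is zero elsewhere. The family contains all such sequences.

To bound $R_{sep}$, choose $i$ uniformly. Give the first $K-1$ features the small type $i$ and the last feature the large type $i$, and draw all free bits uniformly. Present the $K$ names first, in a fixed order, and then continue until $n_j=a_{\tau_j}U$. A separate learner pays at least $\ln h$ on average for each name and $\ln2$ for each free bit. Hence

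$$R_{sep}\ge K\ln h+3Kh\ln2. \tag{16}$$

To bound $R_{joint}$, fix $\underline\tau$ and $x^n$. Let $J$ be the set of features whose sub-sequence reaches a free bit. Then $\sum_{j\in J}(a_{\tau_j}U-g_{\tau_j})\le AU$. Since $\sum_jg_{\tau_j}<U$, it follows that $\sum_{j\in J}a_{\tau_j}\le A$. Call a set with this last property *feasible*, and let $\varphi(\underline\tau)$ be the maximum of $\sum_{j\in J}g_{\tau_j}$ over feasible sets.

The mixture with uniform free bits and type weights proportional to $2^{\varphi(\underline\tau)}$ gives

$$e^{R_{joint}}\le\sum_{\underline\tau}2^{\varphi(\underline\tau)}\le\sum_{\underline\tau}\ \sum_{J\text{ feasible}}2^{\sum_{j\in J}g_{\tau_j}} .$$

The terms in which $J$ has no large type contribute at most $(4h)^K2^{2Kh}\le2^{3Kh}$.

Large lengths exceed $A/2$, so every other feasible set consists of one large entry, of some index $i$, and a set $J'$ of small entries, of indices $i_j$. Feasibility says that $K-1-\sum_{j\in J'}2^{i_j-i}\ge0$. Adding this nonnegative quantity gives

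$$\sum_{j\in J}g_{\tau_j}\le3Kh-\sum_{j\in J'}\psi(i_j-i)-(K-1-|J'|)h,$$

where $\psi(z)=2^z-1-z\ge|z|-1$ for integer $z$.

There are $Kh$ choices for the large entry. Each other feature contributes a factor of at most $\sum_{z\in\mathbb Z}2^{1-|z|}+2h2^{-h}\le7$. Therefore

$$R_{joint}\le3Kh\ln2+\ln\big(Kh7^{K-1}+1\big). \tag{17}$$

By (16) and (17), the gain is at least $(K-1)\ln h-O(K)$, and $C=O(Kh)$. Taking $h$ to be a small constant multiple of $B/K$ proves the lower bound in Theorem 2.

### C. Upper Bounds for Arbitrary Sources

From now on, $C\le B$ and $B\ge2$. For $s\ge0$, let $Q^{(s)}=Q_m^*$, where $m\le n$ is the largest length with $c(m)\le s$. By monotonicity,

$$r_{Q^{(s)}}(\theta,m)\le s\quad\text{whenever }c(m)\le s. \tag{18}$$

**Upper bound in Theorem 3.** We use a two-stage mixture in the manner of [16]. Mix uniformly the learners $\prod_jQ^{(s_j+1)}$, over all nonnegative integer vectors with $\sum_js_j=\lfloor C\rfloor$. For every $x^n$, one of these vectors has $s_j\ge\lfloor c(n_j)\rfloor$ for all $j$. By (18), for $K\le B$,

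$$R_{joint}\le C+K+\ln\binom{\lfloor C\rfloor+K-1}{K-1}\le C+(K-1)\ln\frac BK+O(K).$$

This completes the proof of Theorem 3. ∎

It remains to bound $R_{prod}-R_{joint}$. We may assume that $\Theta$ is finite. Indeed, $Q$ ranges over a compact set and the redundancies are lower semicontinuous in $Q$, so $R_{prod}$ is the supremum of its values on finite subfamilies. Passing to a subfamily cannot increase $C$ or $R_{joint}$.

An *item* is a pair $z=(\theta,N)$ with $0\le N\le n$. Given a distribution $\nu$ on items, draw $z\sim\nu$ and then $Y^n\sim p^\theta$. Define

$$Q_\nu(y_t|y^{t-1})=\Pr(Y_t=y_t\mid Y^{t-1}=y^{t-1},\,N\ge t),$$

with an arbitrary choice on null events. Put $\ell_\nu(z)=r_{Q_\nu}(\theta,N)$, which is finite on the support of $\nu$. We write $E[X;F]$ for the expectation of $X$ times the indicator of $F$.

**Lemma 2.** For every $\nu$ and $Q$,

$$E_\nu\,e^{\ell_\nu-r_Q}\le1. \tag{19}$$

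If $z_j\sim\nu_j$ are independent, then

$$E\Big[\exp\sum_{j=1}^K\ell_{\nu_j}(z_j)\ ;\ \sum_jN_j\le n\Big]\le e^{R_{joint}}. \tag{20}$$

*Proof.* Let $q$ attain $R_{joint}$. Present $N_1$ labels with feature 1, then $N_2$ labels with feature 2, and so on, stopping at time $\min(n,\sum_jN_j)$.

Suppose that round $t$ is played with $x_t=j$. By independence, the conditional distribution of its label, given all the features and labels seen so far, is $Q_{\nu_j}(\cdot|\underline y_j^{t-1})$. Hence the product $\Lambda$ of the ratios $q_t/Q_{\nu_{x_t}}$ over the rounds played has expectation at most 1.

Now condition on items with $\sum_jN_j\le n$. The redundancy of $q$ on an initial segment is at most $R_{joint}$, so the conditional mean of $\ln\Lambda$ is at least $\sum_j\ell_{\nu_j}(z_j)-R_{joint}$. Jensen's inequality gives (20). The same argument with one item, and with $Q$ in place of $q$, gives (19). ∎

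By (19) and Jensen's inequality, $Q_\nu$ minimizes $E_\nu r_Q$. Apply the minimax theorem to the definition of $R_{prod}$. Infinite values cause no difficulty, since restricting to strictly positive $Q$ changes none of the infima. After randomly permuting the coordinates, we obtain an exchangeable distribution $\mu$ on $K$-tuples of items, with marginal $\bar\nu$, such that

$$\sum_jN_j=n\quad\mu\text{-a.s.},\qquad R_{prod}=K\,E_{\bar\nu}\,\ell_{\bar\nu}. \tag{21}$$

A joint learner can exploit the dependence between the coordinates of $\mu$. Our plan is to replace $\mu$ by a distribution that is close to a product and has almost the same loss. We use two standard facts. A nonnegative integer variable with mean at most $s$ has entropy at most $\ln(e(1+s))$. Also, if $\mu'$ is supported on $F$, the Gibbs variational inequality gives

$$E_{\mu'}W\le D(\mu'\|\nu^K)+\ln E_{\nu^K}[e^W;F]. \tag{22}$$

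**Lemma 3.** Partition the items into cells, and let $H_0$ be the entropy of the cell of $z\sim\nu$. Let $A^+(z)$ and $A^-(z)$ be the sets of items in the cell of $z$ whose length is, respectively, at least and at most that of $z$. Then

$$E_\nu\max_\pm\ln\frac1{\nu(A^\pm(z))}\le H_0+2.$$

*Proof.* Conditionally on the cell, each of the two variables $X^\pm=\nu(A^\pm(z)\mid\text{cell})$ satisfies $\Pr(X^\pm\le u)\le u$. Hence $E\ln(1/X^\pm)\le1$. Bound the maximum of these two nonnegative logarithms by their sum. ∎

**Lemma 4.** For every $\beta>0$ there is a $Q$ such that, for all $\theta$ and $m\le n$,

$$r_Q(\theta,m)\le(1+\beta)c(m)+\ln(1+1/\beta).$$

*Proof.* Take $Q=\int_0^\infty\beta e^{-\beta s}Q^{(s)}ds$. Convexity of log-sum-exp gives the mixture bound (see [17])

$$r_Q(\theta,m)\le-\ln\int_0^\infty\beta e^{-\beta s}e^{-r_{Q^{(s)}}(\theta,m)}ds .$$

Restrict the integral to $s\ge c(m)$ and apply (18). ∎

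**Upper bound in Theorem 2.** Lemma 4 with $\beta=1$ gives $R_{prod}\le2B+K$. Let the cell of $z$ be $\lfloor\ell_{\bar\nu}(z)\rfloor$. By (21), $H_0\le1+\ln(2+2B/K)$.

Draw $\underline z\sim\mu$ and keep $z_1'=z_1$. For each $j\ge2$, independently draw $z_j'$ from $\bar\nu$ conditioned on $A^-(z_j)$. Let $\mu'$ be the distribution of $\underline z'$. The new lengths sum to at most $n$, and $\sum_j\ell_{\bar\nu}$ has decreased by at most $K-1$.

Since $z_1'\sim\bar\nu$, the chain rule, convexity and Lemma 3 give $D(\mu'\|\bar\nu^K)\le(K-1)(H_0+2)$. By (20), (21) and (22),

$$R_{prod}-R_{joint}\le(K-1)\big(\ln(2+2B/K)+4\big). \tag{23}$$

This completes the proofs of Theorem 2 and of part 3 of Theorem 1. ∎

### D. Upper Bound for Memoryless Sources

For memoryless sources, $I(\theta;Y^m)$ is concave in $m$ under every prior. Hence $c(m)/m$ is nonincreasing. This will allow us to trim a tuple of items whose total length exceeds $n$.

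**Step 1: Very many features.** The i.i.d. predictor that is minimax for one label gives $R_{prod}\le nc(1)$. If $n\le K$, then $C\ge nc(1)$ and there is no gain.

Suppose that $n>K\ge8B^3$, and put $m=\lfloor n/K\rfloor$. Then $c(m)\le B/K$. By (2) and Pinsker's inequality, any two distributions $p^\theta(y^m)$ are within total variation distance $\sqrt{2B/K}\le\xi:=1/(2B)$.

A channel whose rows are pairwise within total variation distance $\xi$ contracts relative entropy by the factor $\xi$ [18]. Applying this to the Markov chain $Y_t\to\theta\to Y^{t-1}$, for $t\le m+1$, gives

$$I(\theta;Y_t|Y^{t-1})=I(\theta;Y_t)-I(Y_t;Y^{t-1})\ge(1-\xi)I(\theta;Y_t).$$

Use the prior that achieves $c(1)$, and lengths $n_j\in\{m,m+1\}$. This yields $C\ge(1-\xi)nc(1)$, so $R_{prod}\le C+1$.

We may therefore assume that $K<n$ and $K<8B^3$. In particular, $\ln K=O(\ln B)$.

**Step 2: Trimming.** Fix $\nu$. For a tuple of items in its support, put $\ell_j=\ell_\nu(z_j)$ and $S=\sum_jN_j$. Let $J$ be the first index of a longest item. Define

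$$F=\{S-N_J\le n\},\qquad W=\sum_j\ell_j-\frac{(S-n)_+}{N_J}\,\ell_J,$$

with $0/0=0$. On $F$, the excess length can be removed from the longest item, and $W$ reduces the loss of that item proportionally.

**Lemma 5.** For a memoryless family, every $\mu'\ll\nu^K$ supported on $F$ satisfies

$$E_{\mu'}W\le R_{joint}+2D(\mu'\|\nu^K)+2\ln(5KB).$$

*Proof.* For each index $k$, let $F_k=\{S-N_k\le n\}$ and $V_k=(\ell_k-c(N_k))_+$. On $F_k$ define

$$U_k=\sum_{j\ne k}\ell_j+c(n-S+N_k).$$

Since $c(m)$ is nondecreasing and $c(m)/m$ is nonincreasing, $W\le U_J+V_J$ on $F$.

Apply (20) with $\nu_j=\nu$ for $j\ne k$. For $\nu_k$ take a fixed length $m$ together with the prior achieving $c(m)$, so that $Ee^{\ell_{\nu_k}}\ge e^{c(m)}$. We obtain

$$E_{\nu^K}\Big[\exp\sum_{j\ne k}\ell_j\ ;\ n-S+N_k\ge m\Big]\le e^{R_{joint}-c(m)}.$$

Split $F_k$ according to the value $i=\lfloor c(n-S+N_k)\rfloor\in[0,B]$. On each nonempty part, use the last inequality with the least $m$ for which $c(m)\ge i$. This gives

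$$E_{\nu^K}[e^{U_k};F_k]\le e(1+B)e^{R_{joint}}\le5Be^{R_{joint}}.$$

Lemma 4 with $\beta=1/B$, together with (19), gives $E_{\nu^K}e^{V_k}\le1+e(1+B)\le5B$. Sum both estimates over $k$, and apply (22) to $U_J$ and to $V_J$. ∎

**Step 3: Relaxing the total length.** Define

$$\hat R=\min_Q\ \max_{\nu:\,E_\nu N=n/K}K\,E_\nu r_Q .$$

Put $m_0=\lfloor n/K\rfloor$. Restarting $Q_{m_0}^*$ after every $m_0$ labels gives $r_Q(\theta,m)\le c(m_0)(1+m/m_0)$. Hence $\hat R\le3Kc(m_0)\le3B$.

Let $(\hat Q,\hat\nu)$ be a saddle point. The function $m\mapsto\max_\theta r_{\hat Q}(\theta,m)$ is finite and nondecreasing, and it vanishes at 0. Its concave envelope on $[0,n]$ has the value $\hat R/K$ at $n/K$. A supporting line at this point gives $\alpha,\lambda\ge0$ with

$$r_{\hat Q}(\theta,m)\le\alpha+\lambda m,\qquad R_{prod}\le K\alpha+\lambda n=\hat R\le3B. \tag{24}$$

By (19), every $\nu$ satisfies

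$$E_\nu\,e^{\ell_\nu-\alpha-\lambda N}\le1. \tag{25}$$

For $\nu=\hat\nu$ the exponent has mean zero. Therefore $\ell_{\hat\nu}=\alpha+\lambda N$ almost surely under $\hat\nu$.

**Step 4: The first bound.** We show that the relaxation costs about one item, by analogy with duality gap estimates for separable optimization [19]. Take $\nu=\hat\nu$, $\epsilon=1/B$ and $F'=F\cap\{S\ge(1-\epsilon)n\}$. On $F'$,

$$W\ge(K-1)\alpha+\lambda\min(S,n)\ge\hat R-3B/K-3. \tag{26}$$

To estimate the probability of $F'$, draw $2K-1$ independent items. By Markov's inequality, the first $K-1$ lengths sum to at most $n$ with probability at least $1/K$. The sum of the last $K$ lengths has mean $n$ and variance at most $K\cdot n\cdot n/K=n^2$. By Cantelli's inequality, it is at least $(1-\epsilon)n$ with probability at least $\epsilon^2/2$.

These two events are independent. When both occur, consider the first window of $K$ consecutive items whose total length is at least $(1-\epsilon)n$. Its first $K-1$ lengths sum to at most $n$, because they either begin the sequence or lie in the preceding window. This window therefore belongs to $F'$. There are $K$ windows, so

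$$\hat\nu^K(F')\ge\frac{\epsilon^2}{2K^2}.$$

Apply Lemma 5 to $\hat\nu^K$ conditioned on $F'$. By (24) and (26),

$$R_{prod}-R_{joint}\le\hat R-R_{joint}\le\frac{3B}K+O(\ln B). \tag{27}$$

For $K\ge\sqrt B$, this is the upper bound in (4).

**Step 5: The second bound.** Let $K\le\sqrt B$ and $L=8B/K^2\ge8$. Combining (23) and (27) would leave a logarithmic loss near $K=\sqrt B$. We remove it by resampling within coarser cells and making the errors in the lengths cancel.

Take $\nu=\bar\nu$ from (21), and define the deficit

$$\Delta(z)=\alpha+\lambda N-\ell_{\bar\nu}(z).$$

By (25), $E\Delta_-\le Ee^{-\Delta}\le1$. By (21), (24) and (27),

$$K\,E\Delta=\hat R-R_{prod}=O(B/K+\ln B)=O(B/K).$$

Thus $E|\Delta|=O(L)$. Let the cell of $z$ be the pair

$$\Big(\lfloor\Delta(z)\rfloor,\ \big\lfloor L\ln(1+KN/n)\big\rfloor\Big).$$

Both coordinates have mean absolute value $O(L)$, so $H_0=O(\ln L)$. Let $\delta$ be the difference between the largest and smallest lengths in a cell. Every length $N'$ in that cell satisfies

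$$\delta\le(e^{1/L}-1)\Big(\frac nK+N'\Big)\le\frac2L\Big(\frac nK+N'\Big). \tag{28}$$

Draw $\underline z\sim\mu$, and let $\delta_j$ be this difference for the cell of $z_j$. We draw $z_1',\dots,z_K'$ in order, tracking $d_j=\sum_{i\le j}(N_i'-N_i)$, with $d_0=0$:

- if $d_{j-1}\ge\delta_j$, draw $z_j'$ from $\bar\nu$ conditioned on $A^-(z_j)$;
- otherwise, draw $z_j'$ from $\bar\nu$ conditioned on $A^+(z_j)$.

In the first case $0\le d_j\le d_{j-1}$, and in the second case $d_{j-1}\le d_j\le2\delta_j$. The new total length is $n+d_K\ge n$, so the longest new item has $N_J'\ge n/K$. By (28),

$$0\le d_K\le2\max_j\delta_j\le\frac8LN_J'\le N_J'.$$

Hence the distribution $\mu'$ of $\underline z'$ is supported on $F$.

Given $\underline z$, the density of $\underline z'$ with respect to $\bar\nu^K$ is at most $\prod_j\max_\pm1/\bar\nu(A^\pm(z_j))$. Convexity and Lemma 3 give

$$D(\mu'\|\bar\nu^K)\le K(H_0+2)=O(K\ln L). \tag{29}$$

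It remains to evaluate $W$ on the new tuple. The gain $\lambda d_K$ from the excess length cancels the corresponding loss from trimming:

$$\begin{aligned}W&=\hat R-\sum_j\Delta(z_j')-\frac{d_K}{N_J'}\big(\alpha-\Delta(z_J')\big)\\&\ge\hat R-\sum_j\Delta(z_j')-\frac{8\alpha}L-\sum_j\Delta(z_j')_- .\end{aligned}$$

We have $|\Delta(z_j')-\Delta(z_j)|\le1$, and $8\alpha/L\le3K$ by (24). Taking expectations,

$$E_{\mu'}W\ge\hat R-(\hat R-R_{prod}+K)-3K-2K=R_{prod}-6K .$$

Lemma 5 and (29) now give

$$R_{prod}-R_{joint}=O(K\ln L+\ln B).$$

This is the upper bound in (4) for $K\le\sqrt B$. The upper bound in part 2 follows from $K\ln(1+B/K^2)\le\sqrt B$. This completes the proof of Theorem 1. ∎

## IV. Conclusion

We determined how far the theorem of [5] extends to a learner that does not know the feature counts, in the worst case over horizons and finite alphabets. When $K$ is at most a small constant times the capacity bound $B$, the minimax redundancy can exceed the sum of capacities by $(K-1)\ln(B/K)+O(K)$, and by no more. For sources with memory, joint processing can save the same amount. For memoryless sources, the largest saving over all $K$ has order $\sqrt B$, and this order is reached when $K$ is of order $\sqrt B$.

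The examples that attain $\sqrt B$ use growing label alphabets. The largest gain for memoryless sources over a fixed alphabet remains open.
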